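\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Price of Lags in Estimating\\ Structured Gaussian Vector Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for norm-regularized estimation of a stable Gaussian vector autoregressive (VAR) model resemble those for independent samples, but their constants grow with the order $d$ and with the peak of the spectral density. For any norm applied row by row, we prove a restricted eigenvalue bound with absolute constants. It involves only the minimum of the spectral density and the law of $d$ consecutive rows of the design. When the spectral density has bounded condition number and the norm is invariant under permutations and sign changes, the lags cost an additive term: the squared Gaussian width of the symmetrized error set plus $d\log d$ samples, up to a constant, give the error rate known for independent data. This does not extend to all norms. For Group Lasso with one group per series, $p$ large and $s\le\sqrt p$ active groups, the restricted eigenvalue threshold of a white noise design is of exact order $sd\log p+d\log d$, whereas order $s(d+\log p)$ independent rows suffice. The proofs use spectral factorization, a small-ball argument across frequencies, and Gaussian transportation.
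\end{abstract}

\section{Introduction}
\label{sec:intro}
Structured parameters in linear regression are commonly estimated by solving
\begin{equation}
\label{eq:basic}
\hat\beta\in\operatorname*{argmin}_{\beta}\ \frac1N\|y-X\beta\|_2^2+\lambda_NR(\beta),
\end{equation}
where $R$ is a norm. If $X$ has independent, well-conditioned Gaussian rows, one geometric quantity governs the sample size for every norm. The restricted eigenvalue (RE) condition holds once $N\gtrsim w^2(\Theta)$, where $w(\Theta)$ is the Gaussian width of the set of possible error directions \cite{gordon,banerjee}.

This paper concerns the VAR model of order $d$,
\begin{equation}
\label{eq:var}
x_t=A_1x_{t-1}+\dots+A_dx_{t-d}+\epsilon_t,\qquad x_t\in\R^p .
\end{equation}
Throughout, the $\epsilon_t$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and the process is stable and stationary. Melnyk and Banerjee \cite{mb} extended the Gaussian width theory to this model. Their RE bound reads
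\begin{equation}
\label{eq:mb}
\inf_{u\in\Theta}\|Xu\|_2\ge\sqrt{N\sL}-2\sqrt{\sM}-c\,w(\Theta)-\eta .
\end{equation}
Here $\sL$ bounds the spectral density from below, and $\sM$ bounds the spectral density of the $d$ stacked lags from above. The constant $c$ is unspecified, and the increment bound behind it gives $c$ of order $\sqrt{\sM}$. Now $\sM/\sL\ge d$ always, $\sM/\sL\ge d^2/3$ even for white noise, and one slowly decaying mode makes $\sM$ arbitrarily large. So \eqref{eq:mb} leaves open what lags and persistence really cost.

We replace $\sqrt{\sM}\,w(\Theta)$ by the \emph{block width} $W_d(\Theta)$, the expected supremum of $\|Xu\|_2$ over $\Theta$ when only $d$ rows of $X$ are kept. This leads to three conclusions.
\begin{enumerate}
\item For any norm, the RE condition holds once $N\gtrsim W_d^2(\Theta)/\sL$. This is at most a constant times $d$ times the Gaussian width bound for independent rows with the same covariance and the same target level $\sL$, however slowly the process mixes.
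\item Suppose that the spectral density has bounded condition number. If $T\supset\Theta$ is invariant under permutations and sign changes, then $N\gtrsim w^2(T)+d\log(ed)$ suffices. For norms with this invariance, the estimation error has the order known for independent data.
\item For the RE condition, neither the factor $d$ in the first statement nor the term $d\log d$ in the second can be improved in general. The factor $d$ is forced by groups that span the lags, even for white noise. It is also forced by persistent series, even for the Lasso.
\end{enumerate}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} sets up the problem. Section \ref{sec:theory} states the guarantees, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conc} concludes. The proofs are in Appendices \ref{app:reg}--\ref{app:lower}.

\section{Related Work}
\label{sec:related}
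Basu and Michailidis \cite{bm} introduced the spectral approach to sparse Gaussian time series, in which dependence is measured by the peak of the spectral density of the regressors. Melnyk and Banerjee \cite{mb}, the closest work to ours, carried it over to arbitrary norms. Halder and Michailidis \cite{hm} treat general penalties and heavy-tailed noise, again through Gaussian widths and a dependence factor. For $d=1$, Lv, Cui and Liu \cite{lv} and Tyagi and Efimov \cite{te} study convex constraints. The sample size in \cite{te} carries the factor $(\sum_k\|A_1^k\|_2)^4$. Its authors also report that they could not validate the inequality $\gamma_1\le\gamma_2^2$ between chaining functionals used in \cite{mb,lv}. We do not use that inequality.

Mixing assumptions can be avoided for unstructured least squares \cite{simchowitz}. For general classes, Ziemann et al.\ \cite{ziemann} remove the mixing time from the leading error term, but it remains in the required sample size. For independent rows, RE bounds in terms of marginal variances are due to Raskutti, Wainwright and Yu \cite{rwy}. Our bound takes the same form when $d=1$.

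Long lags have mostly been studied for sparse vectors and a single series. Krahmer, Mendelson and Rauhut \cite{kmr} prove the restricted isometry property for random convolutions with order $s\log^2s\log^2d$ rows. Mendelson, Rauhut and Ward \cite{mrw} reduce the logarithms needed for recovery when the rows are chosen at random. Kazemipour et al.\ \cite{kazemipour} need order $s\sqrt{d\log d}$ samples for sparse scalar autoregressions. These results allow $N\ll d$, a regime that we do not address. It is known that Toeplitz and block diagonal designs behave worse on vectors whose energy lies in few frequencies or blocks \cite{svw,eftekhari}. Onatski and Kargin \cite{ok} show that the normalized smallest singular value of a Gaussian Toeplitz matrix tends to zero when $N/d$ stays bounded.

To our knowledge, no earlier RE bound for general norms and general order is free of an upper spectral bound, or is additive in $d$ over a class of norms without extra logarithms on the width. The sharp thresholds of Section \ref{sec:lower} also appear to be new. Section \ref{sec:sketch} credits the tools that we borrow.

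\section{Structured VAR Model}
\label{sec:model}
The letters $c,C$ denote positive absolute constants, which may change from line to line, and $\lesssim$ hides such constants.

\subsection{Regularized Estimator}
We observe $x_{1-d},\dots,x_N$. Let $X_t=(x_{t-1}^T,\dots,x_{t-d}^T)^T\in\R^{dp}$, let $X_{[n]}$ be the matrix with rows $X_1^T,\dots,X_n^T$, and put $X=X_{[N]}$. Equation $j$ of \eqref{eq:var} is
\[
y_j=X\beta_j^*+E_j ,
\]
where $\beta_j^*$ collects the $j$-th rows of $A_1,\dots,A_d$, and $y_j,E_j\in\R^N$ collect the $j$-th coordinates of $x_t$ and $\epsilon_t$. Let $\hat\beta_j$ solve \eqref{eq:basic} with $y=y_j$. This is the estimator of \cite{mb}, whose objective splits over $j$. We write $R^*$ for the dual norm, $\Omega_R=\{u:R(u)\le1\}$ and $\sigma^2=\max_j\Sigma_{jj}$.

\subsection{Stability of VAR Model}
Stability means that $\mathcal A(z)=I-\sum_kA_kz^k$ is invertible for $|z|\le1$. Let $\mu$ be the uniform probability measure on $[-\pi,\pi]$. Then $\E x_{t+k}x_t^T=\int e^{\ii k\omega}\rho\,d\mu$, with spectral density $\rho(\omega)=\mathcal A(e^{-\ii\omega})^{-1}\Sigma\,[\mathcal A(e^{-\ii\omega})^{-1}]^*$. Define
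\[
\sL=\min_\omega\Lambda_{\min}(\rho(\omega)),\qquad \sU=\max_\omega\Lambda_{\max}(\rho(\omega)),\qquad \kappa=\sU/\sL .
\]
Our $\sL$ is at least the constant of the same name in \cite{mb}. It satisfies $\sL\ge\Lambda_{\min}(\Sigma)/(1+\sum_k\|A_k\|_2)^2$, so unlike $\sU$ it does not degenerate near instability.

\subsection{Properties of Data Matrix $X$}
For a finite sequence $a$ of scalars or vectors, write $\hat a(\omega)=\sum_ta_te^{\ii t\omega}$ and $\|\hat a\|_\infty=\max_\omega\|\hat a(\omega)\|_2$. We view $u\in\R^{dp}$ as a sequence $u_1,\dots,u_d\in\R^p$. The spectral density $\rho_X$ of $(X_t)$ satisfies $u^T\rho_Xu=\hat u^*\rho\hat u$. Its peak is $d\sU$, and $\sM\ge d\sU$. For $a\in\R^n$, the covariance $C_a$ of $X_{[n]}^Ta$ is given by
\begin{equation}
\label{eq:cov}
u^TC_au=\int|\hat a|^2\,\hat u^*\rho\,\hat u\;d\mu .
\end{equation}
In particular $C_X=\Cov(X_1)$ satisfies $\sL I\preceq C_X\preceq\sU I$.

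\begin{definition}
For a nonempty bounded $T\subset\R^{dp}$, let $\|z\|_T=\sup_{u\in T}|\langle z,u\rangle|$ and $w(T)=\E\|g\|_T$ with $g\sim\mathcal N(0,I)$. With $a$ ranging over unit vectors of $\R^n$, set
\[
r_n(T)=\sup_a\sup_{u\in T}\sqrt{u^TC_au},\qquad w_n(T)=\sup_a\E\|X_{[n]}^Ta\|_T,\qquad W_d(T)=\E\sup_{u\in T}\|X_{[d]}u\|_2 .
\]
We call $W_d(T)$ the block width. A set or a norm is \emph{symmetric} if it is invariant under permutations and sign changes of the $dp$ coordinates.
\end{definition}

Thus $w_1(T)=w(C_X^{1/2}T)$ and $r_1(T)$ depend only on the law of one row. We have $w_1\le\sqrt{\sU}\,w$, $w_n\le\sqrt n\,w_1$, $r_n\le\sqrt n\,r_1$ and $r_d\le\sqrt{\pi/2}\,W_d$.

A block of $d$ rows sees the spectrum at resolution $1/d$. Accordingly, for $b=1,\dots,d$ define
\[
B_b=\{\omega:(b-1)\pi/d\le|\omega|<b\pi/d\},\qquad H_b=d\int_{B_b}\rho_X\,d\mu .
\]
These matrices are real and positive semidefinite, and $\sum_bH_b=dC_X$. Given a partition of the coordinates into $K$ groups, let $\st$ and $\sv$ be the largest trace and the largest operator norm of the diagonal blocks $(H_b)_{GG}$, over all $b$ and all groups $G$. For an integer $1\le s\le K$ put
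\[
\mathcal K_s=\Big\{u:\|u\|_2\le1,\ \sum_G\|u_G\|_2\le\sqrt s\Big\}.
\]
For singleton groups, $\st$ and $\sv$ have a common value $\sv_0\le\min\{\sU,\ d\max_i\operatorname{Var}(x_{t,i})\}$.

We use two standard Gaussian facts \cite{lt}.
\begin{itemize}
\item[(G1)] If $\xi,\xi'$ are centered Gaussian vectors and $\Cov\xi\preceq\Cov\xi'$, then $\xi'$ has the law of $\xi$ plus an independent centered Gaussian vector. Hence $\E\Phi(\xi)\le\E\Phi(\xi')$ for convex $\Phi$.
\item[(G2)] An $L$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by $\eta L$ in a given direction with probability at most $e^{-\eta^2/2}$, and $\|F\|_{L^q}\le|\E F|+CL\sqrt q$ for $q\ge1$.
\end{itemize}

\section{Regularized Estimation Guarantees}
\label{sec:theory}
Let $\Omega_j=\{\Delta:R(\beta_j^*+\Delta)\le R(\beta_j^*)+\frac12R(\Delta)\}$. Let $\Theta$ be the set of unit vectors in $\bigcup_j\operatorname{cone}(\Omega_j)$, which is nonempty unless all $\beta_j^*$ vanish, and put $\Psi=\sup_{u\in\Theta}R(u)$. The following deterministic step is standard \cite{negahban,banerjee}.

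\begin{lemma}
\label{lem:det}
If $\lambda_N\ge4\max_jR^*(X^TE_j/N)$ and $\inf_{u\in\Theta}\|Xu\|_2^2\ge\nu N>0$, then $\|\hat\beta_j-\beta_j^*\|_2\le3\lambda_N\Psi/(2\nu)$ for all $j$.
\end{lemma}
\begin{proof}
For $\Delta=\hat\beta_j-\beta_j^*$, optimality gives
\[
\|X\Delta\|_2^2/N\le\lambda_N\big(\tfrac12R(\Delta)+R(\beta_j^*)-R(\beta_j^*+\Delta)\big).
\]
Hence $\Delta\in\Omega_j$ and $\nu\|\Delta\|_2^2\le\frac32\lambda_N\Psi\|\Delta\|_2$.
\end{proof}

\subsection{High Probability Bounds}
The first two theorems verify the two hypotheses of the lemma. They take the place of Theorems 4.3 and 4.4 of \cite{mb}.

\begin{theorem}[Regularization parameter]
\label{thm:reg}
Let $R$ be any norm and $q\ge1$. Put
\[
D_n=w_n(\Omega_R)+\sqrt q\,r_n(\Omega_R),\qquad \ell=\min\Big\{\log(eN),\ \kappa\Big(1+\frac{d\log(ed)}N\Big)\Big\}.
\]
With probability at least $1-pe^{-q}$,
\begin{equation}
\label{eq:reg}
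\max_jR^*\Big(\frac{X^TE_j}N\Big)\le C\sigma\left(\frac{\min\{\sqrt\ell\,D_1,\ D_N\}}{\sqrt N}+\frac{\sqrt q\,D_N}N\right).
\end{equation}
\end{theorem}

The next two theorems are our main results.

\begin{theorem}[Restricted eigenvalue]
\label{thm:re}
Let $T$ be any nonempty set of unit vectors in $\R^{dp}$. For all $N$ and $\eta>0$, with probability at least $1-e^{-\eta^2/2}$,
\[
\inf_{u\in T}\|Xu\|_2\ \ge\ \tfrac1{16}\sqrt{N\sL}-2W_d(T)-\eta\,r_d(T).
\]
The same holds for every centered stationary Gaussian process $(x_t)$ with spectral density $\rho\succeq\sL I$.
\end{theorem}

\begin{theorem}[Block width]
\label{thm:width}
Let $T\subset\R^{dp}$ be nonempty and bounded.
\begin{itemize}
\item[(a)] $W_d(T)\le2\sqrt d\,w_1(T)$.
\item[(b)] If $T$ is symmetric, then $W_d^2(T)\lesssim\sv_0\,w^2(T)+r_1^2(T)\,d\log(ed)$.
\item[(c)] If $T\subset\mathcal K_s$, then $W_d^2(T)\lesssim s\big(\st+\sv\log(K/s)\big)+r_1^2(T)\,d\log(ed)$.
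\end{itemize}
\end{theorem}

Taking $\eta=\sqrt{2q}$ and $\nu=\sL/1024$ gives the error bound.

\begin{corollary}
\label{cor:main}
Let $R$ be any norm and $q\ge1$. Suppose that $\sqrt{N\sL}\ge64\,(W_d(\Theta)+\sqrt q\,r_d(\Theta))$ and that $\lambda_N$ is at least four times the right side of \eqref{eq:reg}. Then, with probability at least $1-(p+1)e^{-q}$,
\[
\max_j\|\hat\beta_j-\beta_j^*\|_2\le C\lambda_N\Psi/\sL .
\]
\end{corollary}

\subsection{Discussion}
For a set of unit vectors, $W_d\le2\sqrt{\sM}\,w$ and $r_d\le\sqrt{\sM}$. So Theorem \ref{thm:re} always recovers \eqref{eq:mb}, with $c$ and $\eta$ on the scale $\sqrt{\sM}$ and with $1/16$ as the leading constant. It improves on \eqref{eq:mb} in two ways.

First, persistence on time scales longer than $d$ enters only through the covariance of one block. For example, let $\Sigma=I$, $A_1=(1-1/p)P$ and $A_k=0$ for $k>1$. Here $P$ is the transition matrix of a regular graph of bounded degree whose nontrivial eigenvalues lie in $[-1/2,1/2]$. Then $\sL\ge1/4$ and every series has variance at most $3$, but $\sU=p^2$. The bound \eqref{eq:mb} is vacuous until $N\gtrsim dp^2$. Theorems \ref{thm:re} and \ref{thm:width}(a) give the RE condition for the Lasso once $N\gtrsim d\log(dp)$.

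Second, in parts (b) and (c) of Theorem \ref{thm:width} the order $d$ no longer multiplies the complexity of the set. The next subsection spells this out.

Theorem \ref{thm:reg} also has a form free of $\sU$, since $\ell\le\log(eN)$ and $D_N\le\sqrt N D_1$. In its leading term, the union bound over equations adds $\sqrt{\log p}\,r_1$ to the width. In \cite{mb} it multiplies the width by $\sqrt{\log p}$.

\subsection{Special Cases}
\subsubsection{Lasso, OWL and Other Symmetric Norms}
\begin{corollary}
\label{cor:sym}
Let $R$ be symmetric, and let $T$ be a symmetric subset of the unit ball that contains $\Theta$, for instance $\{u:\|u\|_2\le1,\ R(u)\le\Psi\}$. Suppose that
\[
N\ge C\kappa\big(w^2(T)+d\log(ed)\big),\qquad \lambda_N=C\sigma\sqrt{\sU}\,w(\Omega_R)/\sqrt N .
\]
Then, with probability at least $1-(ep)^{-2}$,
\[
\max_j\|\hat\beta_j-\beta_j^*\|_2\lesssim\frac{\sigma\sqrt{\sU}}{\sL}\cdot\frac{\Psi\,w(\Omega_R)}{\sqrt N}.
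\]
\end{corollary}
This covers the ordered weighted $L_1$ (OWL) and $k$-support norms, with the usual Gaussian widths. For the Lasso with $s$-sparse rows, $\Psi\le4\sqrt s$. The sample size is then of order $\kappa(s\log(edp/s)+d\log(ed))$, and the error is of order $(\sigma\sqrt{\sU}/\sL)\sqrt{s\log(edp)/N}$.

\subsubsection{Group Lasso and Sparse Group Lasso}
Suppose that each of the $K$ groups has at most $m$ coordinates, and contains at most $h\le\min\{m,d\}$ lags of any one series.
\begin{corollary}
\label{cor:group}
Let $R(u)\ge\sum_G\|u_G\|_2$ for all $u$, and let $\Theta\subset\mathcal K_s$. Suppose that
\[
N\ge C\kappa\Big(s\big(m+h\log(eK/s)\big)+d\log(ed)\Big),\qquad\lambda_N=C\sigma\sqrt{\kappa\sU(m+\log K)/N}.
\]
Then $\max_j\|\hat\beta_j-\beta_j^*\|_2\lesssim\lambda_N\Psi/\sL$ with probability at least $1-(ep)^{-2}$.
\end{corollary}
Both Group Lasso and Sparse Group Lasso qualify, with $s=\min\{\lceil\Psi^2\rceil,K\}$. For Group Lasso with at most $s_G$ active groups per row, $\Psi\le4\sqrt{s_G}$. Groups within a single lag have $h=1$, and for bounded $\kappa$ they cost only $d\log(ed)$ more samples than with independent data. Groups that collect all lags of a series, as in Granger causality selection, have $h=m=d$.

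\subsection{Proof Sketch}
\label{sec:sketch}
\subsubsection{Bound on Regularization Parameter}
Gaussian decoupling \cite{ag} makes the noise independent of $X$. By \eqref{eq:cov}, the conditional covariance of $X^TE_j$ is then controlled by the periodogram of the noise. Classical estimates for random trigonometric polynomials \cite{sz} and Toeplitz matrices \cite{adamczak} complete the proof.

\subsubsection{Restricted Eigenvalue Condition}
We use symmetrization and contraction, as in the small-ball method \cite{km}. That method needs independent observations, and we create them by splitting a periodic white noise off the process. Its Fourier coefficients are independent.

A vector $u$ may put its energy on few frequencies. We therefore pass $Xu$ through a scalar filter $a$ of length $d$ with $|\hat a|=\|\hat u\|_2$. This equalizes the signal over all $u$, and it is the reason why $d$ rows appear. Finally, we use test vectors whose signed sums all have Fourier transform bounded by one. This keeps $\sU$ out of the bound.

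\subsubsection{Block Width}
We reduce $W_d$ to a supremum over weighted sums of $d$ independent frequency bands, and reveal the bands in decreasing order of their optimal weights. Each step discloses only $O(\log(ed))$ bits about the weights. Talagrand's transportation inequality \cite{talagrand}, applied sequentially in the manner of Marton \cite{marton}, then couples the optimal sum to a Gaussian martingale at cost $r_1\sqrt{d\log(ed)}$. The martingale is handled by rearrangement bounds of the kind used in \cite{mrw,blt}, which need only marginal tails.

\section{Lower Bounds}
\label{sec:lower}
For a set $S$ of $s$ groups, let $\mathcal C(S)$ consist of the unit vectors with $\sum_{G\notin S}\|u_G\|_2<\sum_{G\in S}\|u_G\|_2$.

\begin{theorem}
\label{thm:lower}
For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Let $\Sigma=I$. In each case below, $\inf_{u\in\mathcal C(S)}\|Xu\|_2^2\le\delta N$ with probability at least $3/5$.
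\begin{itemize}
\item[(a)] All $A_k$ vanish and $h$ divides $d$. The groups are blocks of $h$ consecutive lags of one series, and $S$ consists of the first blocks of series $1,\dots,s$. Moreover $p\ge\max\{C_\delta,s^2\}$ and $N\le c_\delta\,sh\log p$.
\item[(b)] The groups are singletons, $h\le d$, and $h$ divides $s$. The matrix $A_1$ is diagonal with $s/h$ zeros followed by entries $1-1/h$, and $A_k=0$ for $k>1$. The set $S$ consists of the first $h$ lags of the first $s/h$ series. Moreover $p\ge\max\{C_\delta,(sh)^2\}$ and $N\le c_\delta\,sh^2\log p$.
\item[(c)] All $A_k$ vanish and $S$ covers all lags of series $1$. Moreover $d\ge C_\delta$ and $N\le c_\delta\,d\log d$.
\end{itemize}
\end{theorem}

These are genuine error directions for the group norm. Suppose that $\beta_1^*$ has group support $S$, and let $u\in\mathcal C(S)$. For one choice of sign, the derivative of $t\mapsto\sum_{G\in S}\|(\beta_1^*\pm tu)_G\|_2$ at zero is nonpositive. Then $\pm tu\in\Omega_1$ for small $t>0$. In each case we can give the first equation such coefficients, and make them so small that the law of $X$ changes by less than $1/10$ in total variation.

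Now fix $\delta<2^{-12}$, and note that $\mathcal C(S)\subset\mathcal K_{\min\{4s,K\}}$. Under the stated conditions on $p$, Theorems \ref{thm:re}, \ref{thm:width}(c) and \ref{thm:lower} determine the order of the sample size at which the RE condition at level $\delta$ starts to hold on $\mathcal C(S)$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Model, with $h=d$ & Threshold for the VAR design & Enough for i.i.d.\ $\mathcal N(0,C_X)$ rows\\
\hline
(a) Group Lasso, white noise & $sd\log p+d\log d$ & $s(d+\log p)$\\
\hline
(b) Lasso, persistent series & $sd^2\log p$ & $sd\log p$\\
\hline
\end{tabular}
\end{center}
In the second row we used that $\sL\ge1/4$, that $\sU=d^2$, and that all variances are at most $d$. The second row, and the first when $\log p\ge d$, show that the factor $\sqrt d$ in Theorem \ref{thm:width}(a) is needed in any general RE bound based on $w_1$. In particular, the unspecified constants accompanying \eqref{eq:mb} cannot be independent of $d$. Case (c) with $p=1$ shows that the term $d\log d$ is needed for the unit sphere, which is symmetric and has $w^2\le d$.

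\section{Conclusions}
\label{sec:conc}
For stable Gaussian VAR models and any row-wise norm, the RE condition is controlled by the minimum of the spectral density and by $d$ consecutive rows of the design. For well-conditioned spectra, the order enters additively for symmetric norms and multiplicatively for groups that span the lags. Our lower bounds concern the RE condition, and are not lower bounds on the minimax risk. Our RE bound uses Gaussianity and is informative only when $N\gtrsim d$.

\section*{Appendix}
\appendix

\section{Bound on Regularization Parameter}
\label{app:reg}
\subsection{Decoupling}
Fix $j$, write $e=E_j$, and let $(X',e')$ be an independent copy of the centered Gaussian pair $(X,e)$. The pairs $(X_\pm,e_\pm)=(X\pm X',e\pm e')/\sqrt2$ are again independent copies, and
\[
X^Te-X'^Te'=X_+^Te_-+X_-^Te_+ .
\]
Since $\epsilon_t$ is independent of $X_t$, we have $\E X'^Te'=0$. Jensen's inequality therefore gives
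\[
\|R^*(X^Te)\|_{L^q}\le2\sigma\|R^*(X^Tg)\|_{L^q},
\]
where $g\sim\mathcal N(0,I_N)$ is independent of $X$.

Let $F_1(g)=\E_XR^*(X^Tg)$ and $F_2(g)=\sup_{u\in\Omega_R}(u^TC_gu)^{1/2}$. The function $F=F_1+\sqrt q\,F_2$ is a seminorm with $F(g)\le D_N\|g\|_2$. Applying (G2) first in $X$ and then in $g$, we obtain
\begin{equation}
\label{eq:moment}
\|R^*(X^Tg)\|_{L^q}\lesssim\|F(g)\|_{L^q}\lesssim\E F(g)+\sqrt q\,D_N .
\end{equation}

\subsection{Overall bound}
Clearly $\E F(g)\le\sqrt N D_N$. Let $\chi\ge0$ be the least number with $C_g\preceq\chi^2C_X$. By (G1), $F(g)\le\chi D_1$. We show that $\E\chi\lesssim\sqrt{N\ell}$.

First, \eqref{eq:cov} gives $\chi\le\|\hat g\|_\infty$, and the Salem--Zygmund inequality \cite{sz} states that $\E\|\hat g\|_\infty\lesssim\sqrt{N\log(eN)}$.

Second, let $\Lambda$ be the supremum of $\|g*a\|_2$ over unit vectors $a\in\R^d$. Applying Parseval's identity to each of the $p$ series in \eqref{eq:cov} gives $u^TC_gu\le\sU\Lambda^2\|u\|_2^2$. Hence $\chi\le\sqrt\kappa\,\Lambda$. Cut $g$ into consecutive pieces $g^{(i)}$ of length $d$, the last possibly shorter. Each $g^{(i)}*a$ is supported on an interval of length less than $2d$, and each index lies in at most two of these intervals. Parseval's identity on a grid of $2d$ equally spaced frequencies gives
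\[
\Lambda^2\le2\max_{\omega\in\text{grid}}\sum_i|\widehat{g^{(i)}}(\omega)|^2 .
\]
For each $\omega$, the square root of the sum has mean at most $\sqrt N$ and is $\sqrt d$-Lipschitz in $g$. So (G2) yields $\E\Lambda\lesssim\sqrt N+\sqrt{d\log(ed)}$.

Insert these estimates in \eqref{eq:moment}. By Markov's inequality, a variable exceeds $\exp(1)$ times its $L^q$ norm with probability at most $e^{-q}$. A union bound over $j$ proves Theorem \ref{thm:reg}.\qed

\section{Restricted Eigenvalue Condition}
\label{app:re}
For any $u\in T$ we have $W_d(T)\ge d^{-1/2}\sum_{t\le d}\E|\langle X_t,u\rangle|\ge\sqrt{2d\sL/\pi}$. Theorem \ref{thm:re} is therefore trivial unless $N\ge256d$, which we now assume. Let $n=4M+1$ be the largest integer of this form with $n\le N-d+1$, and put $\omega_j=2\pi j/n$.

\subsection{Test vectors with a bounded Fourier transform}
For $l=1,\dots,M$ and $t=0,\dots,n-1$, define
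\[
\phi_l(t)=\frac{\cos(\omega_{2l-1}t)-\cos(\omega_{2l}t)}{2n}.
\]
\begin{lemma}
\label{lem:flat}
For all $\varepsilon\in\{\pm1\}^M$, the vector $\phi_\varepsilon=\sum_l\varepsilon_l\phi_l$ satisfies $\|\hat\phi_\varepsilon\|_\infty\le1$.
\end{lemma}
\begin{proof}
Let $D(\theta)=\frac1n\sum_{t=0}^{n-1}e^{\ii t\theta}$. For $0<\omega<2\pi/n$,
\[
D(\omega+\omega_j)=-\frac{e^{\ii n\omega}-1}{2n}\Big(1+\ii\cot\frac{\omega+\omega_j}2\Big).
\]
As $j$ runs from $0$ to $n-1$, these points move monotonically along a line and stay in the unit disc. The closed path through them has length
\[
\sum_{j\bmod n}|D(\omega+\omega_j)-D(\omega+\omega_{j+1})|\le4 .
\]
By periodicity and continuity this holds for every $\omega$. Finally,
\[
4\hat\phi_l(\omega)=\sum_\pm\big[D(\omega\pm\omega_{2l-1})-D(\omega\pm\omega_{2l})\big],
\]
and the $2M$ differences arising from $l=1,\dots,M$ are distinct edges of the path.
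\end{proof}

\subsection{Matching a filter to each direction}
The Fej\'er--Riesz theorem states that a nonnegative even trigonometric polynomial of degree less than $d$ equals $|\hat a|^2$ for some $a\in\R^d$. This applies to $\|\hat u\|_2^2$. Let $\mathcal P$ be the set of pairs $(a,u)\in\R^d\times T$ with $|\hat a|\equiv\|\hat u\|_2$. Every $u\in T$ occurs in a pair, and $\|a\|_2=1$ for each pair.

Let $\mathbf X_t$ be the matrix with rows $X_{t+1}^T,\dots,X_{t+d}^T$. Define
\[
Z_l(a,u)=\sum_{t=0}^{n-1}\phi_l(t)\,a^T\mathbf X_tu,\qquad F(a,u)=\sum_{l=1}^M|Z_l(a,u)| .
\]
Then $F(a,u)=\max_\varepsilon\langle\phi_\varepsilon*a,Xu\rangle$, where $\phi_\varepsilon*a$ is supported in $\{1,\dots,N\}$. By Lemma \ref{lem:flat}, $\|\phi_\varepsilon*a\|_2\le1$. Hence
\begin{equation}
\label{eq:F}
\inf_{u\in T}\|Xu\|_2\ge\inf_{\mathcal P}F .
\end{equation}
Every linear functional of $\mathbf X_t$ is a stationary sequence. So Lemma \ref{lem:flat} also gives, for each fixed $\varepsilon$ and with matrices viewed as vectors,
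\begin{equation}
\label{eq:dom}
\Cov\Big(\sum_t\phi_\varepsilon(t)\mathbf X_t\Big)\preceq\Cov(X_{[d]}).
\end{equation}

\subsection{Extracting independent frequencies}
The function $F$ involves $x_t$ at $n+2d-2\le2n$ consecutive times. The joint covariance of these vectors is at least $\sL I$. Let $(g_t)$ be $n$-periodic, with $g_0,\dots,g_{n-1}$ independent $\mathcal N(0,I_p)$. On these times its covariance is at most $2I$, because each residue occurs at most twice. By (G1) we may write
\[
x_t=\sqrt{\sL/2}\;g_t+z_t,
\]
with $z$ independent of $g$.

The vectors $\tilde g_j=n^{-1/2}\sum_{t=0}^{n-1}g_te^{-\ii\omega_jt}$, $1\le j\le2M$, are independent standard circular complex Gaussians. The contribution of $g$ to $\sum_t\cos(\omega_jt)\,a^T\mathbf X_tu$ is
\[
\sqrt{n\sL/2}\;\operatorname{Re}\big(\hat a(\omega_j)\,\hat u(\omega_j)^*\tilde g_j\big).
\]
Its variance is $n\sL f_j^2/4$, where $f_j=\|\hat u(\omega_j)\|_2^2$. Consequently, given $z$, the processes $Z_1,\dots,Z_M$ indexed by $\mathcal P$ are independent, and $Z_l(a,u)$ is Gaussian with variance $\sL(f_{2l-1}^2+f_{2l}^2)/(16n)$.

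A Gaussian variable with variance $v$ and arbitrary mean has expected absolute value at least $\sqrt{2v/\pi}$. Also $\sum_{j=0}^{n-1}f_j=n$, $f_j=f_{n-j}$ and $f_0\le d$. Since $n\le N$ and $n-d\ge N-4d\ge63N/64$, we obtain for every pair in $\mathcal P$
\begin{equation}
\label{eq:signal}
\E[F(a,u)\mid z]\ge\frac14\sqrt{\frac{\sL}{\pi n}}\sum_{j=1}^{2M}f_j\ge\frac{n-d}8\sqrt{\frac{\sL}{\pi n}}\ge\frac{\sqrt{N\sL}}{16}.
\end{equation}

\subsection{Overall bound}
Let $\varepsilon_l$ be independent random signs. The contraction principle \cite[Section 4.2]{lt} states that $\E\sup_{v\in V}\sum_l\varepsilon_l|v_l|\le\E\sup_{v\in V}\sum_l\varepsilon_lv_l$ for bounded $V\subset\R^M$. Symmetrizing conditionally on $z$ and then contracting gives
\begin{align*}
\E\sup_{\mathcal P}\big(\E[F\mid z]-F\big)&\le2\E\sup_{\mathcal P}\sum_l\varepsilon_l|Z_l|\\
&\le2\E\sup_{(a,u)\in\mathcal P}a^T\Big(\sum_t\phi_\varepsilon(t)\mathbf X_t\Big)u\ \le\ 2W_d(T).
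\end{align*}
The last step uses \eqref{eq:dom} and (G1) for each fixed $\varepsilon$. With \eqref{eq:signal}, this shows that $\E\inf_{\mathcal P}F\ge\sqrt{N\sL}/16-2W_d(T)$.

The variable $\inf_{\mathcal P}F$ is an infimum of maxima of linear functionals of a Gaussian vector. By \eqref{eq:dom}, each functional has standard deviation at most $r_d(T)$. So $\inf_{\mathcal P}F$ is an $r_d(T)$-Lipschitz function of a standard Gaussian vector. Now (G2) and \eqref{eq:F} prove Theorem \ref{thm:re}. Only stationarity, Gaussianity and $\rho\succeq\sL I$ were used.\qed

\section{Bounds on Block Width}
\label{app:width}
By stationarity and (G2), $W_d^2\le d\,\E\|X_1\|_T^2\le d(w_1^2+r_1^2)$. Since $r_1^2\le\pi w_1^2/2$, this proves Theorem \ref{thm:width}(a). Parts (b) and (c) follow by combining the next three lemmas.

Let $\gamma_1,\dots,\gamma_d$ be independent standard Gaussian vectors in $\R^{dp}$, and put
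\[
\mathcal B(T)=\E\sup_{\|a\|_2\le1}\Big\|\sum_{b=1}^da_bH_b^{1/2}\gamma_b\Big\|_T .
\]

\subsection{Reduction to independent bands}
\begin{lemma}
$W_d(T)\le10\,\mathcal B(T)$.
\end{lemma}
\begin{proof}
Use the spectral representation $X_t=\int e^{\ii t\omega}dZ(\omega)$. If $\psi$ is bounded and $\psi(-\omega)=\overline{\psi(\omega)}$, then $\int\psi\,dZ$ is a real centered Gaussian vector with covariance $\int|\psi|^2\rho_X\,d\mu$. Such functions with disjoint supports give independent vectors. By stationarity, $W_d(T)=\E\sup_a\|\int\hat a\,dZ\|_T$, where $a=(a_0,\dots,a_{d-1})$ ranges over unit vectors.

Let $\theta_b=(b-\frac12)\pi/d$ and $\psi_{kb}(\omega)=\mathbf 1_{B_b}(\omega)\big(2d(|\omega|-\theta_b)/\pi\big)^k$, so that $|\psi_{kb}|\le1$. Taylor expansion on each band gives, for almost every $\omega$,
\[
\hat a(\omega)=\sum_{k\ge0}\sum_b\big(\operatorname{Re}c_{kb}+\ii\operatorname{sgn}(\omega)\operatorname{Im}c_{kb}\big)\psi_{kb}(\omega),\qquad c_{kb}=\frac{\hat a^{(k)}(\theta_b)}{k!}\Big(\frac\pi{2d}\Big)^k .
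\]
The $2d$ points $\pm\theta_b$ are equally spaced, so $\sum_b|\hat a^{(k)}(\theta_b)|^2=d\sum_tt^{2k}a_t^2\le d^{2k+1}$. Hence the vector $(c_{kb})_b$ has norm at most $\sqrt d\,(\pi/2)^k/k!$.

For fixed $k$, the vectors $\sqrt d\int\psi_{kb}\,dZ$ are independent, with covariances at most $H_b$. The same is true with $\ii\operatorname{sgn}(\omega)\psi_{kb}$ in place of $\psi_{kb}$. The triangle inequality and (G1) give
\[
W_d(T)\le2\sum_{k\ge0}\frac{(\pi/2)^k}{k!}\,\mathcal B(T)\le10\,\mathcal B(T).
\]
The factorial decay also justifies termwise integration.
\end{proof}

\subsection{Coupling to a martingale}
Talagrand's inequality \cite{talagrand} states the following. If $Y$ has density $f$ with respect to the standard Gaussian measure, then there is a standard Gaussian vector $g$ with $\E\|Y-g\|_2^2\le2\E\log f(Y)$. One can take for $g$ the Knothe--Rosenblatt rearrangement of $Y$. This is a function of $Y$ built from conditional distribution functions, so it depends measurably on any conditioning variables.

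\begin{lemma}
\label{lem:transport}
There is a random vector $\zeta$ such that
\[
\mathcal B(T)\le2\E\|\zeta\|_T+2r_1(T)\sqrt{6d\log(ed)},
\]
and, for every group $G$,
\begin{equation}
\label{eq:marg}
\E\exp\big(\|\zeta_G\|_2^2/(4\sv)\big)\le e^{\st/\sv}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Ordering the bands.} Let $\mathcal N$ be the set of points of the unit ball of $\R^d$ whose entries are multiples of $1/(2\sqrt d)$. Rounding toward zero shows that $\mathcal N$ is a $\frac12$-net. So the supremum in $\mathcal B(T)$ is at most twice the maximum over $\mathcal N$. Choose a maximizer $a$ and a permutation $\pi$ with $|a_{\pi_1}|\ge\dots\ge|a_{\pi_d}|$, breaking ties by a fixed rule. Put
\[
\alpha_k=a_{\pi_k},\qquad I_k=(\pi_k,\alpha_k),\qquad Y_k=\gamma_{\pi_k}.
\]
Each label $I_k$ takes at most $Q=5d^{3/2}$ values. Let $\mathcal F_k$ be generated by the pairs $(I_i,Y_i)_{i<k}$ and by $I_k$.

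\emph{Entropy.} Let $P_k$ be the conditional probability of the realized label $I_k$ given the first $k-1$ pairs. Let $f_k$ be the conditional density of $Y_k$ given $\mathcal F_k$, with respect to the standard Gaussian measure, evaluated at $Y_k$.

Fix $k$ labels with distinct indices $b_1,\dots,b_k$. The probability that these labels occur and that $(Y_1,\dots,Y_k)\in E$ is at most $\mathbb P((\gamma_{b_1},\dots,\gamma_{b_k})\in E)$. Thus the first $k$ pairs have a joint density bounded by one, with respect to the product of counting and Gaussian measures. This shows that $f_k$ exists and that $\prod_{i\le k}P_if_i\le1$ almost surely, for every $k$. Since $\alpha_k^2$ is nonincreasing, summation by parts gives
\[
\sum_k\alpha_k^2\log f_k\le\sum_k\alpha_k^2\log\frac1{P_k}\le\log(Qd)+\sum_k\frac1{QdP_k}.
\]
The second step uses $\sum_k\alpha_k^2\le1$ and $\log x\le x$. We have $\E(1/P_k)\le Q$. The negative part of each $\log f_k$ is integrable, and the product bound then makes $\log f_k$ integrable. Hence
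\[
\E\sum_k\alpha_k^2\log f_k\le\log(Qd)+1\le3\log(ed).
\]

\emph{Transportation.} Apply Talagrand's inequality conditionally on $\mathcal F_k$. It yields $g_k$, a function of $\mathcal F_k$ and $Y_k$, that is standard Gaussian given $\mathcal F_k$. Because $\alpha_k$ is $\mathcal F_k$-measurable,
\[
\E\sum_k\alpha_k^2\|Y_k-g_k\|_2^2\le6\log(ed).
\]
Set $\zeta^{(k)}=\sum_{i\le k}\alpha_iH_{\pi_i}^{1/2}g_i$ and $\zeta=\zeta^{(d)}$. For $u\in T$ we have $\sum_bu^TH_bu\le d\,r_1^2(T)$. The Cauchy--Schwarz inequality gives
\[
\Big\|\sum_ba_bH_b^{1/2}\gamma_b-\zeta\Big\|_T\le\sqrt d\,r_1(T)\Big(\sum_k\alpha_k^2\|Y_k-g_k\|_2^2\Big)^{1/2}.
\]
Taking expectations proves the first claim.

\emph{Marginals.} Put $\tau_k=\sum_{i\le k}\alpha_i^2$ and $\vartheta_k=1/(2\sv(1+\tau_k))$. Given $\mathcal F_k$, the vector $\zeta^{(k)}_G$ is Gaussian with mean $z=\zeta^{(k-1)}_G$ and covariance $V=\alpha_k^2(H_{\pi_k})_{GG}$. Moreover $2\vartheta_k\|V\|_2\le\frac12$. Therefore
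\begin{align*}
\E\big[\exp(\vartheta_k\|\zeta_G^{(k)}\|_2^2)\mid\mathcal F_k\big]&=\det(I-2\vartheta_kV)^{-1/2}\exp\big(\vartheta_kz^T(I-2\vartheta_kV)^{-1}z\big)\\
&\le\exp\big(\alpha_k^2\st/\sv+\vartheta_{k-1}\|z\|_2^2\big).
\end{align*}
Here we used $-\frac12\log(1-x)\le x$ on $[0,\frac12]$ and $\vartheta_k/(1-2\vartheta_k\alpha_k^2\sv)=\vartheta_{k-1}$. So $\exp(\vartheta_k\|\zeta_G^{(k)}\|_2^2-\tau_k\st/\sv)$ is a supermartingale starting at one. Since $\tau_d\le1$, \eqref{eq:marg} follows.
\end{proof}

\subsection{From marginal tails to widths}
Write $z_1^\downarrow\ge z_2^\downarrow\ge\cdots$ for the ordered absolute values of a vector $z$. Let $g\sim\mathcal N(0,I_n)$ and $1\le k\le n$. Taking the maximum in each of $k$ disjoint blocks of size $\lfloor n/k\rfloor$ gives
\begin{equation}
\label{eq:top}
\E\sum_{i\le k}g_i^\downarrow\ge ck\sqrt{\log(en/k)}.
\end{equation}
Also, since $y\log(edp/y)$ increases on $(0,dp]$,
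\begin{equation}
\label{eq:elem}
\min\{y,d\}\log(ep)\le y\log(edp/y)\qquad\text{for }0<y\le dp .
\end{equation}

\begin{lemma}
\label{lem:marg}
Let $\zeta$ be any random vector satisfying \eqref{eq:marg}, and let $T$ be bounded and symmetric.
\begin{itemize}
\item[(i)] $\E\|\zeta\|_{\mathcal K_s}\le4\sqrt{s(\st+\sv\log(K/s))}$.
\item[(ii)] If the groups are singletons and $\st=\sv$, then $\E\|\zeta\|_T\lesssim\sqrt{\sv}\,w(T)$.
\item[(iii)] $\sqrt{\log(ep)}\,\sup_{u\in T}\|\hat u\|_\infty\lesssim w(T)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $U$ be the sum of the $s$ largest values of $\|\zeta_G\|_2^2$. Every other group has norm at most $\sqrt{U/s}$, so $\|\zeta\|_{\mathcal K_s}\le2\sqrt U$. By Jensen's inequality,
\[
\exp\frac{\E U}{4\sv s}\le\frac1s\sum_G\E\exp\frac{\|\zeta_G\|_2^2}{4\sv}\le\frac Ks\,e^{\st/\sv}.
\]

(ii) Let $n=dp$ and $L_k=\sqrt{\log(en/k)}$. Then $\sum_{i\le k}L_i\le\sqrt2\,kL_k$. Summation by parts, \eqref{eq:top} and the symmetry of $T$ give, for $u\in T$,
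\begin{equation}
\label{eq:slope}
\sum_ku_k^\downarrow L_k\lesssim\E\sum_ku_k^\downarrow g_k^\downarrow\le w(T).
\end{equation}
The variable $V=\frac1n\sum_i\exp(\zeta_i^2/(4\sv))$ satisfies $V\ge1$ and $\E V\le e$. For all $k$,
\[
(\zeta_k^\downarrow)^2\le4\sv\log(nV/k)\le4\sv L_k^2(1+\log V).
\]
Since $\E\sqrt{1+\log V}\le\sqrt2$, the claim follows from \eqref{eq:slope}.

(iii) Write $u=\sum_k(u_k^\downarrow-u_{k+1}^\downarrow)\chi_k$, where $u_{n+1}^\downarrow=0$ and $\chi_k$ has $k$ entries $\pm1$ and is zero elsewhere. By \eqref{eq:elem},
\[
\|\hat\chi_k\|_\infty^2\le k\min\{k,d\}\le k^2L_k^2/\log(ep).
\]
Now use the triangle inequality, the bound $kL_k\le\sum_{i\le k}L_i$, and \eqref{eq:slope}.
\end{proof}

\section{Special Cases}
\label{app:special}
We apply Corollary \ref{cor:main} with $q=3\log(ep)$, for which $(p+1)e^{-q}\le(ep)^{-2}$.

\begin{proof}[Proof of Corollary \ref{cor:sym}]
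For a unit vector $a$, \eqref{eq:cov} gives $u^TC_au\le\sU\|\hat u\|_\infty^2$. In particular, each coordinate of $X_{[n]}^Ta$ has variance at most $\sU$, so this vector satisfies \eqref{eq:marg} with $\st=\sv=\sU$. Lemma \ref{lem:marg}(ii) and (iii) then give, for every symmetric $T'$ and every $n$,
\[
w_n(T')+\sqrt q\,r_n(T')\lesssim\sqrt{\sU}\,w(T').
\]
Take $T'=T$, and use Theorem \ref{thm:width}(b) with $\sv_0\le\sU$ and $r_1^2(T)\le\sU$. This verifies the sample size condition of Corollary \ref{cor:main}. That condition implies $N\ge q$, since $r_d^2(\Theta)\ge\sL$. Taking $T'=\Omega_R$ then verifies the condition on $\lambda_N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:group}]
If $u$ is supported on one group, then $\|\hat u\|_\infty^2\le h\|u\|_2^2$. So the diagonal blocks of $H_b$, and of $C_a$ for unit $a$, have trace at most $m\sU$ and norm at most $h\sU$. Also $r_d^2(\mathcal K_s)\le\sU\min\{d,sh\}$. We claim that
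\[
s\big(m+h\log(eK/s)\big)\ge\min\{d,sh\}\log(ep).
\]
If $sh>dp$, this holds because $sm\ge dp$. Otherwise, $m\ge h\log(m/h)$ and $Km\ge dp$ show that the left side is at least $sh\log(edp/(sh))$, and \eqref{eq:elem} applies. With Theorem \ref{thm:width}(c), this verifies the sample size condition. It also gives $N\ge hq$.

We have $R^*(z)\le\max_G\|z_G\|_2$, and $q\lesssim m+\log K$ because $p\le Km$. So (G2) gives $D_1^2\lesssim\sU(m+\log K)$ and $D_N^2\lesssim h\sU(m+\log K)$. Since $\ell\le2\kappa$ and $N\ge hq$, the condition on $\lambda_N$ holds.
\end{proof}

\section{Lower Bounds}
\label{app:lower}
\subsection{Cancelling a slowly varying signal}
The first step of the next proof is a version of Gluskin's bound on the inradius of Gaussian polytopes; see \cite[Theorem 1.1]{gkkmr}.

\begin{lemma}
\label{lem:cancel}
Let $Y\in\R^{N\times P}$ have independent $\mathcal N(0,\Gamma)$ columns, and let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$. Let $y$ be an independent centered Gaussian vector with $\Cov y\preceq\Gamma$. If $1\le n\le N$ and $P\ge Cn$, then with probability at least $5/8$ there is a vector $v$ with
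\[
\|v\|_1^2\le\frac{Cn}{\log(P/n)},\qquad\|y+Yv\|_2^2\le16\sum_{i>n}\Lambda_i .
\]
\end{lemma}
\begin{proof}
In an eigenbasis of $\Gamma$, write $Y=\Gamma^{1/2}G$ and $y=\Gamma^{1/2}z$, with $G$ standard Gaussian and $\Cov z\preceq I$. Let $G_1$ and $z_1$ be the first $n$ rows of $G$ and $z$. Let $V\subset\R^P$ be the set of unit vectors with $n$ entries $\pm n^{-1/2}$. Gordon's min--max inequality \cite{gordon} states that
\[
\E\min_{\|\theta\|_2=1}\max_{v\in V}\theta^TG_1v\ge w(V)-\sqrt n .
\]
The min--max is the inradius of $G_1\operatorname{conv}V$, and it is $1$-Lipschitz in $G_1$. By \eqref{eq:top} and (G2), it is at least $c\sqrt{n\log(P/n)}$ with probability at least $7/8$. Also $\|z_1\|_2^2\le8n$ with probability at least $7/8$.

On these two events, $G_1v=-z_1$ has a solution in $C(\log(P/n))^{-1/2}\operatorname{conv}V$. Take the one of least Euclidean norm, and set $v=0$ off these events. The $L_1$ bound holds, and $\|v\|_2\le1$ when $P/n$ is large. The remaining rows of $G$ are independent of $(z,v)$. So the last $N-n$ coordinates of $y+Yv$ have expected squared norm at most $2\sum_{i>n}\Lambda_i$. Markov's inequality completes the proof.
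\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a) and (b)]
Let $u^0$ be the unit vector that is positive and constant on the coordinates in $S$ and zero elsewhere. In both cases $\sum_{G\in S}\|u_G^0\|_2=\sqrt s$. The vector $y=Xu^0$ is $h^{-1/2}$ times a moving sum of $h$ terms of a standard white noise. Let $P\ge p-\sqrt p$ be the number of series that do not meet $S$. We build one column of $Y$ from each of them.

In case (a), the column is the same normalized moving sum of that series. Then $\Cov y=\Gamma$, and $y+Yv=Xu$ for a vector $u$ that extends $u^0$ and has $\sum_{G\notin S}\|u_G\|_2=\|v\|_1$. Put $Q=s$.

In case (b), the column is $3h^{-1/2}$ times the first lag of that series. With $\varphi=1-1/h$,
\[
\Big|\sum_{k=1}^he^{\ii k\omega}\Big|\,|1-\varphi e^{\ii\omega}|\le|1-e^{\ii h\omega}|+1\le3 .
\]
Comparing spectral densities gives $\Cov y\preceq\Gamma$. Now $y+Yv=Xu$ for an extension $u$ of $u^0$ with $\|u_{S^c}\|_1=3h^{-1/2}\|v\|_1$. Put $Q=sh$.

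In both cases $\|u\|_2\ge1$, and $u/\|u\|_2\in\mathcal C(S)$ whenever $\|v\|_1^2<Q/9$. Also $\E(Y_{t,i}-Y_{t',i})^2\le18|t-t'|/h$. In case (b) this follows from $2(1-\varphi^k)/(1-\varphi^2)\le2k$.

Let $L=\lceil\delta h/288\rceil$ and $n=\lceil N/L\rceil$. The sum $\sum_{i>n}\Lambda_i$ is the least expected squared distance from a column of $Y$ to a fixed subspace of dimension $n$. Using sequences that are constant on blocks of length $L$, we get
\[
16\sum_{i>n}\Lambda_i\le288N(L-1)/h\le\delta N .
\]
By assumption $n\le1+288(c_\delta/\delta)Q\log p$ and $Q\le\sqrt p$. Given an absolute constant $c_0\in(0,1)$, we can therefore choose $c_\delta$ and $C_\delta$ so that $n\le c_0Q\log p$ and $P/n\ge p^{1/4}$. Lemma \ref{lem:cancel} then gives $\|v\|_1^2\le4Cc_0Q$, which is less than $Q/9$ for small $c_0$.
\end{proof}

\subsection{Finding a quiet frequency band}
Like \cite{ok}, we exploit small periodogram ordinates.

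\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
Keep only the $d$ columns of series $1$. If $N<d$, they are linearly dependent, so assume $N\ge d$. They involve $n=N+d-1\le2N$ independent standard Gaussians. Let $\xi_j$ be their periodogram at $\omega_j=2\pi j/n$. Then $\E\xi_j=1$ and $\xi_{-j}=\xi_j$. The $\xi_j$ with $0\le j\le n/2$ are independent, and they are standard exponential for $0<j<n/2$. Completing $Xu$ to a circular convolution gives, for $u\in\mathbb C^d$,
\[
\|Xu\|_2^2\le\sum_{j\bmod n}\xi_j|\hat u(\omega_j)|^2,\qquad\sum_{j\bmod n}|\hat u(\omega_j)|^2=n\|u\|_2^2 .
\]

Let $\varepsilon=\delta/16$ and $J=\lceil n/(\varepsilon d)\rceil$, so that $2J+1\le5n/(\varepsilon d)$. The range $0<j<n/2$ contains at least $\lfloor\varepsilon d/20\rfloor$ disjoint runs of $2J+1$ indices. Call a run quiet if $\xi_j\le\varepsilon$ throughout it. For small $c_\delta$, this has probability at least $(\varepsilon/2)^{10N/(\varepsilon d)}\ge d^{-1/2}$. So for large $d$, some run is quiet with probability at least $7/8$.

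Condition on the center $j_0$ of the first quiet run. Each run fails to be quiet with probability at least $1/2$, so every $\xi_j$ has conditional mean at most $2$. Take $u_k=d^{-1/2}e^{-\ii k\omega_{j_0}}$. At cyclic distance $l\ge1$ from $j_0$ we have $|\hat u(\omega_j)|^2\le n^2/(4dl^2)$. These values sum to at most $n^2/(2dJ)\le\varepsilon n/2$ outside the run. The conditional mean of $\|Xu\|_2^2$ is therefore at most $2\varepsilon n\le\delta N/4$.

By Markov's inequality, $\|Xu\|_2^2\le\delta N$ with overall probability at least $\frac78\cdot\frac34>\frac35$. The real or the imaginary part of $u$, after normalization, satisfies the same bound and lies in $\mathcal C(S)$.
\end{proof}

\end{document}
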